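# A Trichotomy for the Mixing of Markov Chains for Independent Sets on $H$-Free Chordal Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bezáková and Sun proved that the standard Markov chains for the hardcore model mix rapidly on chordal graphs with bounded minimal separators. These are the chordal graphs that exclude one induced subgraph, a clique with an edge removed. We determine exactly which graphs $H$ can take its place. For every fixed fugacity and every fixed $H$, the worst-case mixing time of the Glauber dynamics on $H$-free chordal graphs with at most $n$ vertices is $n^{O(1)}$, $n^{\Theta(\log n/\log\log n)}$, or $n^{\Theta(\log n)}$. It is polynomial if and only if every component of $H$ is an induced subgraph of a subdivided claw whose center is replaced by a clique. It is $n^{O(\log n/\log\log n)}$ if and only if the same holds with all vertices of the subdivided claw replaced by cliques. For every fixed $\epsilon>0$, both lower bounds hold for all Markov chains on independent sets that converge to the hardcore distribution and change at most $n^{1-\epsilon}$ vertices per step.

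## 1 Introduction

The hardcore model on a graph gives each independent set $S$ a probability proportional to $\lambda^{|S|}$, where $\lambda>0$ is the fugacity. The simplest way to sample from it is the Glauber dynamics, which inserts or deletes one random vertex at a time. On graphs of bounded degree, Anari, Liu, and Oveis Gharan [1] proved that this chain mixes rapidly when $\lambda$ is below the tree uniqueness threshold. In the other direction, Dyer, Frieze, and Jerrum [4] found graphs of maximum degree six on which, for $\lambda=1$, every chain that changes a small fraction of the vertices per step is exponentially slow.

A second line of work looks for graph classes on which mixing is rapid for every fixed $\lambda$. Dyer, Greenhill, and Müller [6] established this for bounded bipartite pathwidth, and Eppstein and Frishberg [7] for bounded treewidth. Bezáková and Sun [3] obtained mixing time $n^{O(\log b)}$ for chordal graphs with minimal separators of size at most $b$, and asked about arbitrary chordal graphs. Marin [12] proved quasi-polynomial upper and lower bounds for the wider family of graphs of bounded tree-independence number. The upper bound is $n^{O(\log n)}$ on chordal graphs. Jerrum [10] studied bounded-degree graphs that are *$H$-free*, that is, have no induced copy of $H$. For connected $H$, mixing is then rapid for all $\lambda$ exactly when $H$ is a path or a subdivided claw.

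The hypothesis of [3] is also an $H$-freeness condition. It says that any two maximal cliques share at most $b$ vertices, or equivalently that there is no induced $K_{b+3}-e$. We ask how far this forbidden graph can be enlarged, and what happens beyond that point.

A *blow-up* of a graph replaces each vertex by a nonempty clique and each edge by all edges between the two cliques. Let $Y_k$ be the subdivided claw with three legs of $k$ edges each. We use two of its blow-ups. In $Y_{b,k}$ only the center is enlarged, to a clique of size $b$. In $A_k$ all vertices are enlarged, to cliques of size $k$. Let $\mathcal C$ be the set of graphs in which each component is an induced subgraph of some $Y_{b,k}$. Define $\mathcal A\supset\mathcal C$ in the same way from the graphs $A_k$. For fixed $\lambda$ and $H$, we show that the largest mixing time, from the worst start state, on $H$-free chordal graphs with at most $n$ vertices is as follows.

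| Forbidden graph | Mixing time | Examples of $H$ |
|---|---|---|
| $H\in\mathcal C$ | $n^{O(1)}$ | $K_m-e$, $K_{1,1,3}$ |
| $H\in\mathcal A\setminus\mathcal C$ | $n^{\Theta(\log n/\log\log n)}$ | two triangles sharing one vertex |
| $H\notin\mathcal A$ | $n^{\Theta(\log n)}$ | $K_{1,4}$ |

Thus rapid mixing extends to every $H\in\mathcal C$ and to no other $H$. In particular, it fails for arbitrary chordal graphs. On the positive side, the bound $n^{O(\log b)}$ of [3] remains true for chordal graphs in which any *three* pairwise nonadjacent vertices, rather than any two, have at most $b$ common neighbors ($b\ge2$).

Our upper bounds use canonical paths along a path decomposition of the symmetric difference, as in [6]. As in [3], we name the vertices missing from the encoding by their positions in short lists. Our separators can be large, so we obtain the lists from the forbidden graph instead. The lower bounds use blow-ups of trees, with cliques simulating vertex weights (compare [6]). Their bottleneck comes from a recursive threshold estimate of the root's spin, an idea used by Berger, Kenyon, Mossel, and Peres [2] for the Ising model. Restrepo et al. [14] similarly turned reconstruction algorithms into bottlenecks for the hardcore model on trees.

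The lower bounds concern local Markov chains only. Independent sets of chordal graphs can be counted, and hence sampled, in polynomial time by dynamic programming [13].

## 2 Preliminaries

Let $\Omega_G$ be the set of independent sets of $G$, and let $\pi(S)\propto\lambda^{|S|}$ be the hardcore distribution on $\Omega_G$. The fugacity $\lambda>0$ is a constant throughout, and $\bar\lambda:=\max\{1,\lambda\}$. We identify a vertex set with the subgraph it induces. Two disjoint sets are *complete* to each other if all edges between them are present, and *anticomplete* if none is.

**Chordal graphs**

A graph is *chordal* if it has no induced cycle of length at least four. Its bipartite induced subgraphs are then forests, and the neighbors of a vertex on an induced path not containing it are consecutive.

Every chordal graph $G$ has a tree representation [8]. This is a tree $T$ with a subtree $T_v$ for each $v\in V(G)$, such that two vertices are adjacent exactly when their subtrees share a node. For a node $c$, the set $K_c:=\{v: c\in T_v\}$ is a clique. For a connected set $B$, the union $T_B:=\bigcup_{v\in B}T_v$ is a subtree.

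**Lemma 1.** *Let $B_1,B_2$ be anticomplete connected sets in a chordal graph. Let $Z$ be the set of vertices with exactly one neighbor in each of them. Then $Z$ is a clique, and all its vertices have the same neighbors in $B_1\cup B_2$.*

*Proof.* Let $z,z'\in Z$ be distinct. If they were nonadjacent, shortest $z$–$z'$ paths through $B_1$ and through $B_2$ would form an induced cycle of length at least four. If their neighbors in $B_i$ differed, a shortest path in $B_i$ between these neighbors would form such a cycle with $z$ and $z'$. □

Every $n$-vertex chordal graph has a clique whose removal leaves components with at most $n/2$ vertices [9]. These components can be grouped into two parts with at most $2n/3$ vertices each. We give every vertex $v$ a binary string $\alpha(v)$, its *address*. The vertices of the clique get the empty string. The two parts are addressed recursively, with prefixes $0$ and $1$. We then order $V(G)$ by increasing address length, breaking ties arbitrarily. The *first* vertex of a set refers to this order.

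**Lemma 2.** *Addresses have length at most $D:=\log_{3/2}n$. An induced forest contains at most two vertices with any given address. In a connected set, the address of the first vertex is a prefix of all the other addresses.*

*Proof.* The part reached after $j$ splits has at most $(2/3)^jn$ vertices, and vertices with equal addresses form a clique. The longest common prefix of the addresses in a connected set is itself one of these addresses, since otherwise the set would be divided between two anticomplete parts. □

In particular, a vertex of a known induced forest is specified by its address and one more bit.

**Markov chains**

Fix a constant $\kappa\in[0,1)$. From a state $S\in\Omega_G$, our chain picks a uniformly random vertex $u$.

- If $u\in S$, it is deleted with probability $1/(1+\lambda)$.
- If $u\notin S$ has no neighbor in $S$, it is inserted with probability $\lambda/(1+\lambda)$.
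- If $u\notin S$ has exactly one neighbor in $S$, it replaces that neighbor with probability $\kappa$.

This chain is reversible with respect to $\pi$. It is the Glauber dynamics for $\kappa=0$ and the Dyer–Greenhill chain [5] for $\kappa=\lambda/(4+4\lambda)$. The *mixing time* of a chain is the least number of steps after which it is within total variation distance $1/4$ of stationarity from every start state. For the chain above we denote it by $\tau(G)$.

Let $P$ be the transition matrix, and choose a path of transitions $\gamma_{I,F}$ for every pair $I,F\in\Omega_G$. The *congestion* of these canonical paths is
$$\varrho:=\max_{(S,S')}\frac1{\pi(S)P(S,S')}\sum_{\gamma_{I,F}\ni(S,S')}\pi(I)\pi(F)|\gamma_{I,F}|.$$
The spectral gap is at least $1/\varrho$ [15]. The holding probabilities are bounded away from zero and $\ln(1/\pi(S))=O(n)$, so
$$\tau(G)=O(n(\varrho+1)).\tag{1}$$

For lower bounds we use [11, Theorem 7.4]. Let $(X_t)$ be any ergodic chain started from its stationary distribution $\pi$, and let $0<\pi(E)\le1/2$. Then its mixing time is at least
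$$\frac{\pi(E)}{4\Pr[X_0\in E,\ X_1\notin E]}.\tag{2}$$

## 3 Upper Bounds for $H$-Free Chordal Graphs

In this section $G$ is a chordal graph with $n\ge2$ vertices.

### 3.1 Canonical paths from sweeps

A *sweep* of an induced forest $U$ is a sequence of $2|U|$ events in which each vertex is *opened* once and later *closed* once. We require any two adjacent vertices to be open simultaneously at some time. The set of vertices open at a given time is a *bag*.

We say that $G$ has *cost* at most $s$ if a sweep can be chosen for every induced forest so that:

- every bag has at most $s$ vertices;
- for every set $W$, at most $2^s$ forests $U\supseteq W$ have $U\setminus W$ as a bag.

To check the second condition, we describe a decoder that knows $G$ and recovers each bag $Q$ from $U\setminus Q$ and a short string of *advice*. Making the pieces of advice self-delimiting changes its length by only a constant factor.

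**Lemma 3.** *If $G$ has cost at most $s$, then $\tau(G)=O(n^4(2\bar\lambda)^s)$.*

*Proof.* For $I,F\in\Omega_G$, the symmetric difference $U=I\oplus F$ is bipartite, hence a forest. Follow its sweep, deleting each vertex of $I\setminus F$ when it is opened and inserting each vertex of $F\setminus I$ when it is closed.

After $j$ events, let $U^-$, $Q$, and $U^+$ be the closed, open, and not yet opened vertices. The sets $U^-$ and $U^+$ are anticomplete. Therefore the current state and its encoding,
$$S=(I\cap F)\cup(F\cap U^-)\cup(I\cap U^+),\qquad \eta=(I\cap F)\cup(I\cap U^-)\cup(F\cap U^+),$$
are both independent. We obtain a path from $I$ to $F$ of length at most $n$.

We have $\pi(I)\pi(F)=\lambda^{|Q|}\pi(S)\pi(\eta)$ and $S\oplus\eta=U\setminus Q$. Given $S$ and $\eta$, there are at most $2^s$ choices of $U$ and $2n+1$ choices of $j$, and these determine $I$ and $F$. Every transition used has probability $\Omega(1/n)$. Summing over $\eta$ gives $\varrho=O(n^3(2\bar\lambda)^s)$, and (1) applies. □

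We always sweep the components of a forest one after another, so it suffices to define sweeps of trees. To sweep a tree $C$ *along a path* $v_1,\dots,v_m$, we first open $v_1$. For $i=1,\dots,m$, we then sweep the subtrees hanging from the path at $v_i$, open $v_{i+1}$ if it exists, and close $v_i$.

**Lemma 4.**

(i) *Every chordal graph has cost $O(\log^2n)$.*

(ii) *A tree that does not contain $Y_L$ has a sweep with bags of size at most $L+1$.*

(iii) *Let $H_0$ be connected, and suppose that all $H_0$-free induced subgraphs of $G$ have cost at most $s$. If $G$ has no $t$ pairwise anticomplete induced copies of $H_0$, then $G$ has cost at most $s+O(t\log n)$.*

*Proof.* (i) Open the first vertex of the tree, sweep the remaining components recursively, and close it. By Lemma 2, the addresses in a bag form a chain of prefixes. A bag therefore has at most $2D+2$ vertices, and the advice lists them.

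(ii) Take a longest path. Suppose that a vertex is at distance $L$ from it, in a subtree hanging at $v$. By maximality, the path extends for at least $L$ edges on both sides of $v$, which gives a $Y_L$. So there is no such vertex. Sweep along the path, using depth-first search on the hanging subtrees.

(iii) Root $T$ and consider the subtrees $T_B$, where $B$ ranges over the induced copies of $H_0$. Choose one whose top node $c$ is deepest. Every subtree that meets it contains $c$. Discard all subtrees containing $c$ and repeat. The chosen subtrees are pairwise disjoint, so there are fewer than $t$ of them.

Let $K$ be the union of the corresponding cliques $K_c$. Then $G-K$ is $H_0$-free, and $|U\cap K|\le2t$ for every induced forest $U$. Open $U\cap K$, sweep $U\setminus K$, and close $U\cap K$. The additional advice lists the open vertices of $K$. □

### 3.2 Bounding the congestion when $Y_{b,k}$ is forbidden

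**Lemma 5.** *If $G$ is $Y_{b,k}$-free, then it has cost $O((k+\log b)\log n)$, with an absolute implied constant.*

*Proof.* The *core* of an induced tree $C$ is the set of midpoints of its paths with $2k+1$ vertices. A *branch* at $v$ is a component of $C-v$. It is *rich* if it meets the core of $C$, and its *key* is then its first vertex in that core.

From a core vertex in a branch at $v$, some path with $k$ edges leads away from $v$. Hence a rich branch contains a path with $k$ vertices that starts at the neighbor of $v$. It follows that a vertex with two rich branches lies in the core, so the core is connected.

*The sweep.* If the core is empty, we use depth-first search, and the bags have at most $2k$ vertices. Otherwise let $a(C)$ be the first core vertex, and order rich branches by their keys. We grow a path, the *spine*, from $a(C)$. At $a(C)$ we step into its first two rich branches, or as many as exist. From each further vertex we step into its first rich branch not containing $a(C)$, as long as there is one. We sweep $C$ along the spine and treat the hanging subtrees recursively.

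Suppose that a subtree $C'$ hangs from the spine at $v$ and has a nonempty core of its own. We claim:

$(*)$ There are two rich branches at $v$, other than $C'$, whose keys precede $a(C')$.

The core of $C'$ is contained in that of $C$, so $C'$ is rich and its key is not later than $a(C')$. If $v=a(C)$, the spine entered two rich branches in preference to $C'$. Otherwise it continued into one such branch, and the branch containing $a(C)$ is the other. This proves $(*)$.

*The bags.* A bag inside a component with empty core is simply listed. Every other nonempty bag has the form $\{v_1,\dots,v_{m-1}\}\cup E$ with $|E|\le2k+1$. Here $C_1\supset\dots\supset C_m$ are trees with nonempty cores, $C_1$ is a component of $U$, the tree $C_{i+1}$ hangs from the spine of $C_i$ at $v_i$, and $E\subseteq C_m$.

Put $a_i=a(C_i)$. These vertices are distinct. Since $a_{i+1}$ lies in the connected core of $C_i$, the address $\alpha(a_i)$ is a prefix of $\alpha(a_{i+1})$. Thus $m\le2D+2$, and the numbers $\delta_i:=|\alpha(a_{i+1})|-|\alpha(a_i)|$ sum to at most $D$. In particular, bags have size $O(k+\log n)$.

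*The decoder.* The advice begins with $E$, $m$, $\alpha(a_m)$, and the $\delta_i$ in unary. This takes $O(k\log n)$ bits and determines every $\alpha(a_i)$. The decoder then recovers $v_{m-1},\dots,v_1$ in this order.

When $v_i$ is next, the decoder knows $W_i=U\setminus\{v_1,\dots,v_i\}$. The branches of $C_i$ at $v_i$ are components of $W_i$. The advice names $a_{i+1}$ and the two keys from $(*)$. All three lie in the core of $C_i$, and their addresses extend $\alpha(a_i)$ by at most $\delta_i$ bits. So $O(\delta_i+1)$ bits identify three rich branches at $v_i$.

Consider the vertices of $G$ with exactly one neighbor in each of these branches. They include $v_i$. By Lemma 1, they form a clique and have the same three neighbors as $v_i$ in the branches. Any $b$ of them, together with a $k$-vertex path in each branch, would induce $Y_{b,k}$. Hence there are fewer than $b$, and $\lceil\log_2b\rceil$ more bits identify $v_i$. Summing over $i$ proves the lemma. □

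### 3.3 Bounding the congestion when $A_k$ is forbidden

Now the center of a subdivided claw may have many substitutes. We show that some non-leaf vertex of a long subdivided claw can still be recovered from the others.

Put $L=6k+12$. An *embedding* is an isomorphism $\phi$ from $Y_L$ to an induced subgraph of $G$. The *depth* of a vertex of $Y_L$ is its distance from the center, and the non-leaves of $Y_L$ are the *inner positions*.

**Lemma 6.** *For every $k$ there is $N$ with the following property. Let $G$ be chordal and $A_k$-free. Then one can assign a list $\Lambda(p,\psi)$ of at most $N$ vertices to each inner position $p$ and each map $\psi:V(Y_L)\setminus\{p\}\to V(G)$, so that every embedding $\phi$ has an inner position $p$ with $\phi(p)\in\Lambda(p,\phi|_{Y_L-p})$.*

*Proof.* Let $M'$ be a multiple of $4L$ that is large in terms of $k$. Let $M$ be large in terms of $M'$, and put $N=(M+1)(3L+1)$.

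Start with all embeddings and with empty lists. Suppose that for some $(p,\psi)$, between $1$ and $N$ of the remaining embeddings extend $\psi$. Then let $\Lambda(p,\psi)$ consist of their values at $p$, and discard them. Repeat this while possible. No pair is used twice, so we are done if all embeddings are discarded.

Otherwise a nonempty family $\Phi$ remains. In any member of $\Phi$, any one inner position can be given more than $N$ different values without leaving $\Phi$. We use $\Phi$ to find an induced $A_k$.

*Step 1: many embeddings with the same leaves.* Fix $\phi_0\in\Phi$, with leaves $e_1,e_2,e_3$. For $j=1,\dots,M$, obtain $\phi_j\in\Phi$ from $\phi_0$ by changing the inner positions one at a time, first all those of even depth and then all those of odd depth. Each change stays in $\Phi$ and introduces a vertex not used before, which is possible by the choice of $N$. Thus $\phi_0,\dots,\phi_M$ share only their leaves.

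Choose nodes $t_i\in T_{e_i}$, and let $c$ be the node common to the three paths of $T$ between them. Call the path from $c$ to $t_i$ *arm $i$*. In each $\phi_j$, the three legs (without the center) have disjoint subtrees, so two of these avoid $c$. The subtree of these two legs together with the center contains two of the $t_i$, and hence contains $c$. Therefore the center of every $\phi_j$ belongs to $K_c$. We claim:

$(**)$ Every path from $K_c$ to $e_i$ that uses only vertices of $\phi_1,\dots,\phi_M$ has at least $k+2$ vertices.

Let $x_0,\dots,x_L$ be the path of $\phi_0$ from its center to $e_i$. For $0<s<L$, the subtree $T_{x_s}$ connects the disjoint subtrees of $\{x_0,\dots,x_{s-1}\}$ and $\{x_{s+1},\dots,x_L\}$, which contain $c$ and $t_i$. So $T_{x_s}$ meets arm $i$. The subtree of a path as in $(**)$ contains this arm. Hence each of the $L/2$ vertices $x_1,x_3,\dots,x_{L-1}$ has a neighbor on the path. Since $L/6=k+2$, it suffices to show that a vertex $w$ of $\phi_j$ is adjacent to at most three of them.

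Consider the intermediate embedding that agrees with $\phi_j$ at even depths and with $\phi_0$ at odd depths. If $w$ has even depth, it belongs to this embedding and has at most two such neighbors. Suppose that $w$ has odd depth and is adjacent to $x_s$ and $x_t$, where $s,t$ are odd and $t\ge s+6$. Then $w$ is adjacent to the whole path between them in the intermediate embedding. That path contains three vertices of $\phi_j$, whereas $w$ has degree two in $\phi_j$. This contradiction proves $(**)$.

*Step 2: the center.* For $j\ge1$, let $u_j$ be the center of $\phi_j$. The clique $K_c$ contains at most one other vertex $u_j'$ of $\phi_j$, necessarily a neighbor of $u_j$. Keeping at least half of the indices, we may assume that $u'_j$ exists for all $j$ or for none. In the latter case we regard $u_j'$ as a dummy vertex without neighbors.

Let $P_{i,j}$ be leg $i$ of $\phi_j$ with $u_j,u_j'$ removed. Its subtree contains $t_i$ and avoids $c$. Let $g_{i,j}$ be the node of this subtree closest to $c$; it lies on arm $i$. Say that a vertex *sees* a set if it has a neighbor in it. Then:

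(a) $P_{i,j}$ and $P_{i',j'}$ are anticomplete for $i\neq i'$, since their subtrees lie in different components of $T-c$.

(b) Exactly one of $u_j,u'_j$ sees $P_{i,j}$.

(c) A vertex $w\in K_c$ sees $P_{i,j}$ if and only if $g_{i,j}\in T_w$. So for fixed $i$, the subsets of $K_c$ that see the paths $P_{i,j}$ are nested.

Color each pair $j<j'$ by recording, for all $i$, which of $u_j,u_j'$ see $P_{i,j'}$ and which of $u_{j'},u'_{j'}$ see $P_{i,j}$. Ramsey's theorem gives a monochromatic set of $5M'$ indices. Split it into consecutive blocks $J_1<\dots<J_5$ of size $M'$, and put
$$O=\{u_j:j\in J_2\},\qquad O'=\{u'_j:j\in J_4\}.$$

Fix $i$. Let $\beta_-,\beta_+\in\{0,1\}$ indicate whether $u_j$ sees $P_{i,j'}$ for $j'<j$ and for $j'>j$, respectively. Define $\beta'_-,\beta'_+$ in the same way for $u'_j$. If these four values were equal, then by (b) the subsets in (c) for two different indices would be incomparable. So they are not all equal.

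The paths indexed by $J_1$, $J_3$, and $J_5$ are seen from $(O,O')$ according to the patterns $(\beta_-,\beta'_-)$, $(\beta_+,\beta'_-)$, and $(\beta_+,\beta'_+)$, respectively. One of these patterns has unequal entries. We thus obtain a block $J(i)$ and a set $O_i\in\{O,O'\}$ such that each $P_{i,j}$ with $j\in J(i)$ is seen by all of $O_i$ and by no vertex of the other set. Note that $O_i$ contains no dummy vertices.

*Step 3: the legs.* Keep $i$ fixed. Let $g$ be the farthest from $c$ of the nodes $g_{i,j}$ with $j\in J(i)$. Let $g'$ be the node of $T_{e_i}$ closest to $c$. Then $O_i\subseteq K_g$, and $g$ strictly precedes $g'$ on arm $i$, because $O_i$ is anticomplete to $e_i$.

Let $W$ be the union of the sets $P_{i,j}\setminus\{e_i\}$ over $j\in J(i)$, so $|W|\le LM'$. Every edge between $g$ and $g'$ is contained in $T_w$ for at least $M'$ vertices $w\in W$, one from each path.

Starting at $g$, cut the path from $g$ to $g'$ into consecutive segments that share their endpoints. Make each segment as long as possible subject to being contained in $T_w$ for at least $M'/2$ vertices $w\in W$. For each segment but the last, more than $M'/2$ of the subtrees $T_w$ contain its first edge but not the edge following the segment. A vertex $w$ is counted in this way at most once, so the number $q$ of segments is at most $2L$.

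We can therefore choose disjoint sets $Z_1,\dots,Z_q\subseteq W$ of size $M'/(4L)$ such that $T_w$ contains segment $s$ for every $w\in Z_s$. The sets $O_i,Z_1,\dots,Z_q,\{e_i\}$ are cliques, and consecutive ones are complete to each other.

*Step 4: the blow-up.* The sets $Z_s$ for the three legs, together with $O$ and a non-dummy $O'$, are at most $6L+2$ disjoint cliques. Since $M'$ is large, repeated use of the bipartite Ramsey theorem shrinks each of them to $k$ vertices so that any two are complete or anticomplete to each other.

For each $i$, take a shortest sequence from $O_i$ to $Z_q$ among $O_i,Z_1,\dots,Z_q$ in which consecutive cliques are complete to each other. It induces a blow-up of a path. By $(**)$, it has at least $k$ cliques after $O_i$. These cliques are anticomplete to the cliques $Z_s$ of the other legs by (a), and to the member of $\{O,O'\}$ other than $O_i$ by Step 2.

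At least two of $O_1,O_2,O_3$ coincide, and we take this set as the center. If the third one is different, it is complete to the center, as both lie in $K_c$, and it becomes the first clique of its leg. In either case $G$ contains an induced $A_k$, a contradiction. □

**Lemma 7.** *For fixed $k$ and large $n$, every $A_k$-free chordal graph has cost $O(\log^2n/\log\log n)$.*

*Proof.* Let $\ell=\lfloor\frac12\log_2\log_2n\rfloor\ge1$. Let $C$ be an induced tree with first vertex $a$. Let $X$ consist of the vertices of $C$ whose addresses are shorter than $|\alpha(a)|+\ell$. By Lemma 2, $|X|<2^{\ell+1}$.

*The sweep.* We choose vertices $z_1,z_2,\dots$ as follows. Suppose that a component of $C-\{z_1,\dots,z_{j-1}\}$ contains three vertices of $X$ whose connecting subtree is a subdivided claw with all legs of length at least $L$. Its central part is an embedding $\phi$, with the legs ordered like the three vertices. Let $z_j=\phi(p)$, where $p$ is given by Lemma 6.

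Deleting $z_j$ keeps the three vertices but leaves them in at least two components. So the number of components that meet $X$ increases, and the process stops with a set $Z$ of fewer than $|X|$ vertices.

Open $z_1,z_2,\dots$ in order, sweep the components $C'$ of $C-Z$, and close $Z$ in reverse order. If $C'$ avoids $X$, it is swept recursively. Otherwise let $C''$ be the smallest subtree containing $X\cap C'$. All its leaves are in $X$, so by the stopping condition it contains no $Y_L$. Sweep $C''$ as in Lemma 4(ii). Immediately after opening a vertex of $C''$, recursively sweep the components of $C'-C''$ adjacent to it.

At the start of each recursive call, its tree is a component of the forest obtained from $U$ by removing the open vertices. This tree avoids the set $X$ of the calling level, so the shortest address has grown by at least $\ell$. There are thus at most $D/\ell+1$ levels. Each level contributes to a bag an initial segment of its sequence $z_1,z_2,\dots$ and at most $L+1$ further vertices.

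*The decoder.* The decoder restores the levels from the innermost to the outermost. For each level, the advice lists the at most $L+1$ further vertices, the address $\alpha(a)$, and the number of open vertices $z_j$. This takes $O(\log n)$ bits. The $z_j$ are then restored in reverse order.

When $z_j$ is next, the components of $C-\{z_1,\dots,z_j\}$ are components of the forest known to the decoder. The advice names the three vertices of $X$ used to choose $z_j$, in $O(\ell)$ bits. They lie in two or three components, in each of which $z_j$ has exactly one neighbor. By Lemma 1, the decoder can find these neighbors from any vertex with exactly one neighbor in each of these components.

The decoder now knows the connecting subtree except for the identity of $z_j$. This determines $p$ and $\phi|_{Y_L-p}$, so $\lceil\log_2N\rceil$ more bits identify $z_j$ in its list.

Each level needs $O(\log n+2^\ell\ell)=O(\log n)$ bits and contributes $O(2^\ell)$ vertices to the bag. Multiplying by $D/\ell+1$ proves the lemma. □

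**Theorem 1.** *Fix $\lambda>0$, $\kappa\in[0,1)$, and a graph $H$. Let $G$ be an $H$-free chordal graph with at most $n$ vertices. Then $\tau(G)\le n^{O(\log n)}$. If $H\in\mathcal A$, then $\tau(G)\le n^{O(\log n/\log\log n)}$. If $H\in\mathcal C$, then $\tau(G)\le n^{O(1)}$. For $H=Y_{b,k}$ the exponent is $O(k+\log b)$, with an implied constant depending only on $\lambda$ and $\kappa$.*

*Proof.* By Lemma 3 it suffices to bound the cost. The first bound, known from [12], follows from Lemma 4(i). The last one follows from Lemma 5.

Now let $k=|V(H)|$. If $H\in\mathcal A$, then $H$ is an induced subgraph of the disjoint union of $k$ copies of $A_k$. So $G$ has no $k$ pairwise anticomplete induced copies of $A_k$, and Lemmas 4(iii) and 7 apply. If $H\in\mathcal C$, argue in the same way with $Y_{k,k}$ and Lemma 5. □

Taking $H=Y_{b+1,1}$ gives the statement about common neighbors from the introduction.

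## 4 Matching Lower Bounds

### 4.1 A bottleneck on blow-ups of trees

Let $\Gamma$ be a rooted tree with $d$ leaves, called the *gadget*. Let $\Gamma_0$ be a single vertex. Obtain $\Gamma_j$ from $\Gamma$ by identifying each leaf with the root of a copy of $\Gamma_{j-1}$. The roots of the copies of $\Gamma_j$ in $\Gamma_h$ are the *hubs* of level $j$. A hub of positive level has $d$ *successors*, the leaves of its gadget.

Let $G$ be the blow-up of $\Gamma_h$ in which $v$ becomes a clique of size $m_v$. It is chordal, since an induced cycle of length at least four cannot use two vertices of one such clique. For $S\in\Omega_G$, the *spin* $\sigma_v\in\{0,1\}$ is the number of vertices of $S$ in the clique of $v$. Under $\pi$, the spins follow the hardcore model on $\Gamma_h$ with fugacities $m_v\lambda$.

Define, from the leaves upward,
$$R_v=m_v\lambda\prod_{w\text{ child of }v}(1+R_w)^{-1}.$$
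This is the ratio of the partition functions of the subtree of $v$ with $\sigma_v=1$ and with $\sigma_v=0$. The spins can therefore be generated from the root downward, using independent choices. If the parent of $v$ has spin $1$, then $\sigma_v=0$. Otherwise, or if $v$ is the root, $\sigma_v=1$ with probability $R_v/(1+R_v)$.

To *tune $v$ to $q$* means to set $m_v=\lceil q\lambda^{-1}\prod_w(1+R_w)\rceil$, after the sizes below $v$ have been chosen. This gives $q\le R_v\le q+\lambda$.

Given thresholds $\theta_v$, we define an *estimate* $f_v\in\{0,1\}$ at each hub. At level $0$, put $f_v=\sigma_v$. At higher levels, put $f_v=1$ if and only if at least $\theta_vd$ successors have estimate $1$.

Fix a margin $\gamma>1/d$. For a hub $v$ and a successor $u$, let $\Sigma_{v,u}$ be the sum of the estimates of the other $d-1$ successors. The step $(v,u)$ is *firm* if
$$\sigma_v=1\text{ and }\Sigma_{v,u}\ge(\theta_v+\gamma)d,\qquad\text{or}\qquad\sigma_v=0\text{ and }\Sigma_{v,u}\le(\theta_v-\gamma)d-1.$$
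If $(v,u)$ is firm, then $f_v=\sigma_v$, and changing $f_v$ requires changing the estimates of at least $\gamma d$ successors.

**Lemma 8.** *Suppose that the root is tuned to $1$, that $\xi\le1/2$, and that*
$$\Pr[(v,u)\text{ is not firm}\mid\sigma_v=s]\le\xi\tag{3}$$
*for all steps $(v,u)$ and $s\in\{0,1\}$. Let $0<\delta<1$. Then every ergodic chain on $\Omega_G$ with stationary distribution $\pi$ that changes at most $(\gamma d)^{(1-\delta)h}$ vertices per step has mixing time $\Omega((2d)^{-h}\xi^{-\delta h})$.*

*Proof.* Consider a transition from $S$ to $S'$ that changes the estimate of the root. Let $\Delta(v)$ count the level-$0$ hubs in the subtree of $v$ whose spins change. At the root, $\Delta\le(\gamma d)^{(1-\delta)h}$.

Walk down from the root. At each hub, among the successors whose estimates change, move to one with the smallest $\Delta$. The walk ends at level $0$ with $\Delta=1$. The value of $\Delta$ never increases, and a step that is firm in $S$ divides it by at least $\gamma d$. Hence at least $\delta h$ steps of the walk are not firm in $S$.

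Now fix a descending sequence of hubs, and let $(v,u)$ be one of its steps. The firmness of the earlier steps depends only on spins outside the subtree of $v$. Given $\sigma_v$, these are independent of the spins in that subtree. By (3) and successive conditioning, any $j$ specified steps all fail to be firm with probability at most $\xi^j$. There are $d^h$ sequences and $2^h$ sets of steps in each. So in stationarity, a transition changes the root's estimate with probability at most $(2d)^h\xi^{\delta h}$.

Each value of the root's spin has probability at least $1/(2+\lambda)$. By (3), each value of its estimate has probability at least $1/(4+2\lambda)$. Apply (2) to the less likely value. □

### 4.2 The two constructions

Fix $H$ and $0<\epsilon<1$. Put $\delta=\epsilon/3$, and let $r\ge|V(H)|$ be a positive even integer. Call a chain on $\Omega_G$ *local* if it is ergodic, has stationary distribution $\pi$, and changes at most $n^{1-\epsilon}$ vertices per step.

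In both constructions we prove (3) by induction on the level of $v$. We may then assume, for each successor $w$ and each $s$, that
$$\Pr[f_w\ne\sigma_w\mid\sigma_w=s]\le\xi.\tag{4}$$
Indeed, this is trivial if $w$ has level $0$, and follows from (3) at $w$ otherwise.

**Lemma 9.** *Let $H\in\mathcal A\setminus\mathcal C$. For all large $n$, there is a connected $H$-free chordal graph with at most $n$ vertices on which every local chain has mixing time $n^{\Omega(\log n/\log\log n)}$.*

*Proof.* Let
$$d=\left\lfloor\frac{\delta\ln n}{\ln(1+\lambda)}\right\rfloor,\qquad h=\left\lfloor\frac{(1-2\delta)\ln n}{\ln d}\right\rfloor.$$
The gadget consists of $d$ paths with $r$ edges that share only the root. Tune every hub to $1$, and put $m_v=1$ for all other vertices. The non-hubs have $\lambda/(2+\lambda)\le R_v\le\lambda$. Hence every clique size $m_v$ is $O((1+\lambda)^d)=O(n^\delta)$. The graph has $O(d^hn^\delta)=O(n^{1-\delta})$ vertices, which is at most $n$ for large $n$.

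A connected induced subgraph with at most $r$ vertices meets the clique of at most one hub. It is therefore a path, or a subdivided star with only its center blown up. If it has no induced $K_{1,4}$, it has at most three legs and belongs to $\mathcal C$. Graphs in $\mathcal A$ have no induced $K_{1,4}$, and some component of $H$ is not in $\mathcal C$. So $G$ is $H$-free.

Put $\rho=\lambda/(2+2\lambda)$, $\gamma=\rho^r/8$, and $\xi=e^{-2\gamma^2d}$. For large $n$ we have $\gamma d>1$ and $\xi\le\gamma$. Let $w$ be a successor of $v$, and let $p_s=\Pr[\sigma_w=1\mid\sigma_v=s]$. By symmetry, $p_s$ does not depend on the choice of $w$. For a vertex $x$ with parent $y$,
$$\mathbb E[\sigma_x\mid\sigma_y]=(1-\sigma_y)\frac{R_x}{1+R_x},\qquad\text{and}\qquad\frac{R_x}{1+R_x}\ge\rho.$$
Applying this along the $r$ edges from $v$ to $w$, with $r$ even, gives $p_1-p_0\ge\rho^r=8\gamma$. Set $\theta_v=(p_0+p_1)/2$.

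Given $\sigma_v$, the estimates of the successors are independent. By (4), their means are at least $\theta_v+3\gamma$ if $\sigma_v=1$, and at most $\theta_v-3\gamma$ if $\sigma_v=0$. If $(v,u)$ is not firm, then $\Sigma_{v,u}$ deviates from its conditional mean, in a specified direction, by at least $2\gamma d-1\ge\gamma d$. Hoeffding's inequality gives (3).

Since $\gamma^h=n^{-o(1)}$, we have
$$(\gamma d)^{(1-\delta)h}=n^{(1-\delta)(1-2\delta)-o(1)}\ge n^{1-\epsilon}$$
for large $n$. Lemma 8 therefore applies to every local chain. Up to a constant factor, its bound is
$$\exp\big(2\gamma^2\delta dh-h\ln(2d)\big)=\exp\big(\Omega(\log^2n/\log\log n)\big).\qquad\square$$

**Lemma 10.** *Let $H\notin\mathcal A$. For all large $n$, there is a connected $H$-free chordal graph with at most $n$ vertices on which every local chain has mixing time $n^{\Omega(\log n)}$.*

*Proof.* Choose a constant $d\ge8$ with $(d/4)^{1-\delta}>(8d)^{1-\epsilon}$. For the gadget, take a path with $dr$ edges starting at the root. Attach a path with $r$ edges at each of its vertices at distance $r,2r,\dots,dr$ from the root. The gadget has $2dr$ edges and $d$ leaves, all at even depth.

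The tree $\Gamma_h$ has maximum degree three, and its vertices of degree three are at distance at least $r$ from each other. Every connected induced subgraph of $G$ with at most $r$ vertices is thus a blow-up of a path or of a subdivided claw. Some component of $H$ is not in $\mathcal A$, so $G$ is $H$-free.

Tune the root to $1$ and all other vertices to $q=2^h$. Every vertex has at most two children, so $m_v=O(q^3)$. Hence $G$ has at most $c_0(8d)^h$ vertices for a constant $c_0$. Let $h$ be the largest integer for which this bound is at most $n$.

Put $\theta_v=1/2$, $\gamma=1/4$, and $\xi=4dr/q$. Given $\sigma_v$, each edge of the gadget of $v$ has two zero spins with probability at most $1/q$. If no edge does, then the spins alternate, and every successor has spin $\sigma_v$. If in addition at most one successor $w$ has $f_w\ne\sigma_w$, then $(v,u)$ is firm, because $d\ge8$.

The events $f_w\ne\sigma_w$ are independent given the spins of the gadget. By (4), the left side of (3) is at most $2dr/q+d^2\xi^2$, which is at most $\xi$ for large $h$.

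By the choice of $d$ and $h$, we have $(\gamma d)^{(1-\delta)h}\ge n^{1-\epsilon}$ for large $n$. Lemma 8 gives the lower bound $2^{\delta h^2-O(h)}=n^{\Omega(\log n)}$. □

The chains of Section 2 change at most two vertices per step, so they are local for large $n$. Theorem 1 and Lemmas 9 and 10 now give the classification.

**Theorem 2.** *Fix $\lambda>0$ and a graph $H$ with at least two vertices. Let $\tau_H(n)$ be the largest mixing time of the Glauber dynamics on an $H$-free chordal graph with at most $n$ vertices. Then*
$$\tau_H(n)=\begin{cases}n^{O(1)}&\text{if }H\in\mathcal C,\\ n^{\Theta(\log n/\log\log n)}&\text{if }H\in\mathcal A\setminus\mathcal C,\\ n^{\Theta(\log n)}&\text{if }H\notin\mathcal A.\end{cases}$$
*The same holds for the Dyer–Greenhill chain. For each fixed $0<\epsilon<1$, the two lower bounds hold for all ergodic chains on independent sets that have stationary distribution $\pi$ and change at most $n^{1-\epsilon}$ vertices per step.*

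The same proofs give part of the picture when a finite set of induced subgraphs is forbidden. The worst-case mixing time is $n^{\Theta(\log n)}$ if no member of the set lies in $\mathcal A$, and $n^{O(\log n/\log\log n)}$ otherwise. It remains open exactly which finite sets give polynomial mixing.
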